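# Asymmetric error control without known corruption levels: a finite-sample Neyman–Pearson umbrella algorithm with rate-optimal power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Neyman–Pearson (NP) classifier should keep the type I error below $\alpha$ with probability $1-\delta$. Under class-conditional label noise, Yao, Rava, Tong and James proved such a guarantee up to five remainder terms, assuming a regular scoring function and expert bounds on the corruption levels. They asked whether data could replace the experts, for instance in linear discriminant analysis (LDA). We give an umbrella algorithm whose violation probability is at most $\delta$ at every sample size, with no condition on the score. It adjusts for the noise without expert input when the classes differ by a translation in one real-valued function of the features, whatever its distribution. For LDA with unknown corruption levels, we determine up to constants the smallest excess type II error compatible with the guarantee, and the algorithm attains it. In fixed dimension, the worst-case rate is $n^{-1/6}$.

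## 1 Introduction

In medical diagnosis and cybersecurity, training labels are often wrong, and one kind of prediction error costs much more than the other. Most work on label noise targets the overall risk (Natarajan et al., 2013; Liu and Tao, 2016; Blanchard et al., 2016). The NP paradigm instead bounds the more severe error and minimizes the other (Scott and Nowak, 2005). With clean labels, the umbrella algorithm of Tong et al. (2018) enforces this bound with high probability for any scoring method.

Yao et al. (2023) showed that label noise makes the umbrella algorithm too conservative, and they corrected it. Their main theorem needs a stochastically ordered score with bounded densities, a minimum sample size and a tuning margin. Its bound exceeds $\delta$. Above all, it needs the corruption levels, or expert under-estimates of them. Their simulations show that plugging in standard estimators destroys type I error control, and they leave data-driven under-estimates as an open problem.

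Later work follows two lines. *On the finite-sample side*, Sesia et al. (2025), Penso et al. (2025) and Oliveira and Saporito (2026) obtain high-probability guarantees when the mixing proportions, or bounds on them, are inputs. Thus a bound without remainder terms is already available for known levels. *On the estimation side*, Zhang et al. (2026) estimate unknown levels in a density ratio model, but their type I error control is asymptotic.

This paper obtains finite-sample control with unknown levels and determines its cost. First, we remove the remainder terms, the margin and all regularity conditions from the theorem of Yao et al., and we allow an explicit statistic to replace the expert bounds (Theorem 1). Second, when expert bounds are all that is known, the margin our algorithm needs has optimal order for each score distribution (Theorem 2). Finally, for LDA without expert bounds, we match upper and lower bounds on the excess type II error in the sample size, dimension, $\delta$, class separation and both corruption levels (Theorem 3).

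Several ingredients come from earlier work. Scanning thresholds with pointwise confidence limits is the device of Bates et al. (2021), also used by Oliveira and Saporito (2026). That an additive error structure can identify misclassification rates is known in econometrics, through moments or characteristic functions (Chen et al., 2008, 2009; DiTraglia and García-Jimeno, 2019). We add a finite-sample one-sided limit that is accurate enough for rate-optimal power. Our lower bound uses moment matching as in Wu and Yang (2020). The exponent $1/6$ also arises in two-component mixture estimation (Heinrich and Kahn, 2018).

Section 2 describes the model, Section 3 the algorithm and Section 4 its properties. A discussion follows, and the proofs are in the Appendix.

## 2 Notation and Corruption Model

Let $X\in\mathbb R^d$ have true label $Y$ and observed label $\tilde Y$, both in $\{0,1\}$. Write $X^j\sim P_j$ for $X$ given $Y=j$, and $\tilde X^j\sim\tilde P_j$ for $X$ given $\tilde Y=j$. A classifier $\phi:\mathbb R^d\to[0,1]$ gives the probability of predicting $1$. Its true errors are $R_0(\phi)=\int\phi\,dP_0$ and $R_1(\phi)=\int(1-\phi)\,dP_1$. A method is *valid* on a model if $\mathbb P(R_0(\hat\phi)>\alpha)\le\delta$ at every member of the model.

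We use the corruption model of Yao et al.

**Assumption 1.** For $j=0,1$, $\tilde P_j=m_jP_0+(1-m_j)P_1$, where $1\ge m_0^\#\ge m_0>m_1\ge m_1^\#\ge0$. Only $m_0^\#$ and $m_1^\#$ are known.

The choice $(m_0^\#,m_1^\#)=(1,0)$ means that there is no expert. Put
$$g=m_0-m_1,\qquad M=\frac{1-m_0}{g},\qquad \lambda=\frac{M}{1+M}=\frac{1-m_0}{1-m_1},$$
and define $M^\#\le M$ and $\lambda^\#\le\lambda$ in the same way from the expert bounds. Then $1-\lambda\ge g$ and, as in Blanchard et al. (2016),
$$\tilde P_0=(1-\lambda)P_0+\lambda\tilde P_1.\tag{1}$$

Without an expert, some structure is necessary. A common identifying condition is that each class has an *anchor set*, with positive probability under that class and zero under the other. The following variant of an observation of Blanchard et al. (2010) shows that this does not suffice.

**Proposition 1.** *Suppose a method is valid for all $m_0>m_1$ and all $(P_0,P_1)$ with anchor sets. Then $\mathbb P(\int\hat\phi\,d\tilde P_0>\alpha)\le\delta$ for all atomless $(\tilde P_0,\tilde P_1)$.*

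Such a method must control the corrupted type I error, which is the very conservativeness we want to remove. We therefore use a function $S:\mathbb R^d\to\mathbb R$, called the *marker*.

**Assumption 2.** For some unknown $\theta\in\mathbb R$, $S(X^1)$ has the same law as $S(X^0)+\theta$.

The marker $S\equiv0$ always qualifies, so the setting of Yao et al. is a special case of ours. The marker can be a single feature, and it need not be related to the classifier's score.

**Example 1.** If $P_1$ is a translate of $P_0$, every linear function is a marker. This covers LDA and all three simulation models of Yao et al. (Gaussian, uniform on discs, and $t$).

## 3 Methodology

The observations are independent. Each corrupted class is split into a training part and a calibration part, and the calibration parts have sizes $n_0$ and $n_1$. The training data produce a score $\hat T$. They may also produce $S$, in which case Assumption 2 is meant conditionally on them.

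Let $\phi_t=\mathbf 1\{\hat T>t\}$. Denote the probabilities of $\{\hat T>t\}$ under $P_0,P_1,\tilde P_0,\tilde P_1$ by $r(t),s(t),p(t),q(t)$, respectively. By (1), $p=(1-\lambda)r+\lambda q$.

### 3.1 The existing label-noise-adjusted algorithm

Yao et al. split the calibration data again, into a threshold sample of size $n_{\rm t}$ and estimation samples of sizes $n^0_{\rm e},n^1_{\rm e}$. For a margin $\varepsilon>0$, their Theorem 1 and Corollary 1 bound $\mathbb P(R_0>\alpha)$ by
$$\delta+\delta_1+\delta_2+2e^{-n_{\rm t}c^2\varepsilon^2/(8M^2C^2)}+2e^{-n_{\rm e}^0\varepsilon^2/(8M^2)}+2e^{-n_{\rm e}^1\varepsilon^2/(8M^2)}.\tag{2}$$
Here $c$ and $C$ are lower and upper bounds on score densities. The terms $\delta_1$ and $\delta_2$ bound the probabilities that the ordering and density assumptions fail.

### 3.2 Algorithm 1: thresholding with an under-estimate

An *under-estimate* is a statistic $\hat\lambda\in[0,1)$ with $\mathbb P(\hat\lambda>\lambda)\le\delta/4$. It may use all the data. Let $\bar p(t)$ be the upper Clopper–Pearson limit for $p(t)$, and $\underline q(t)$ the lower limit for $q(t)$. Both are one-sided, have level $1-\delta/4$, and use the numbers of calibration scores above $t$.

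> **Algorithm 1.**
> 1. Train $\hat T$ and compute an under-estimate $\hat\lambda$.
> 2. Say that $t$ *passes* if $\bar p(t)<\alpha+\hat\lambda\,(\underline q(t)-\alpha)_+$.
> 3. Set $\hat t=\inf\{t:\text{every }u\ge t\text{ passes}\}$, with $\inf\emptyset=\infty$.
> 4. If $\hat t<\infty$ and $\underline q(\hat t)>\alpha$, output $\hat\phi=\phi_{\hat t}$. Otherwise output $\hat\phi\equiv\alpha$.

One pass through the sorted scores suffices. Step 4 makes an ordering assumption unnecessary: a classifier not shown to beat a coin toss is replaced by that coin toss. Outputting $0$ instead keeps the type I error guarantee.

### 3.3 A data-driven under-estimate

For $j\in\{0,1\}$ and $k\in\{1,2\}$, let $\hat\varphi_{jk}$ be the average of $e^{ikS}$ over the calibration part of corrupted class $j$. Put
$$\rho=\frac{1+\sqrt{2\log(16/\delta)}}{\sqrt{\min(n_0,n_1)}},\qquad \hat H=\min_k|\hat\varphi_{1k}-\hat\varphi_{0k}|.$$
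If $\hat H\le2\rho$, set $\hat M=M^\#$. Otherwise compute
$$\hat W_k=\frac{\hat\varphi_{0k}}{\hat\varphi_{1k}-\hat\varphi_{0k}},\qquad \hat a=\operatorname{Re}\hat W_1,\qquad \hat b_k=\operatorname{Im}\hat W_k,\qquad \eta=\frac{2\rho}{\hat H(\hat H-2\rho)},$$
$$\hat K=\sqrt{(|\hat b_1|-\eta)_+\,(|\hat b_1-2\hat b_2|-3\eta)_+},$$
$$\hat M=\max\{M^\#,\ 2(\hat a-\eta)+1,\ \hat a-\eta+\hat K\}.\tag{3}$$
In both cases set $\hat\lambda=\hat M/(1+\hat M)$. Algorithm 1 uses this statistic unless stated otherwise. For $S\equiv0$ it equals $\lambda^\#$.

## 4 Theory

### 4.1 Rationale behind the under-estimate

Let $\varphi_{jk}=\mathbb Ee^{ikS(\tilde X^j)}$, and define $H,W_k,a,b_k$ from these as in Section 3.3. The unknown shape of the marker distribution cancels from $W_k$.

**Lemma 1.** *Under Assumptions 1 and 2, suppose $H>0$, and put $K=1/(2g)$. Then*
$$|b_1|=K|\cot(\theta/2)|,\qquad |b_1-2b_2|=K|\tan(\theta/2)|,\qquad M=a+K=2a+1+m_1/g.$$

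The last entry of (3) is thus a lower limit for the exact expression $M=a+\sqrt{|b_1||b_1-2b_2|}$. The middle entry ignores $m_1/g$, but it is more stable when $\theta$ is small.

**Lemma 2.** *The event $\mathcal B=\{\max_{j,k}|\hat\varphi_{jk}-\varphi_{jk}|\le\rho\}$ has probability at least $1-\delta/4$. Under Assumptions 1 and 2, $\hat\lambda\le\lambda$ on $\mathcal B$.*

### 4.2 Type I error of Algorithm 1

**Theorem 1.** *Under Assumptions 1 and 2, for all $\alpha,\delta\in(0,1)$, all $n_0,n_1\ge1$ and every scoring method,*
$$\mathbb P\big(R_0(\hat\phi)\le\alpha\ \text{ and }\ R_1(\hat\phi)\le1-\alpha\big)\ge1-\delta.$$
*The same holds under Assumption 1 alone for any under-estimate, in particular for $\hat\lambda=\lambda^\#$.*

Of the six terms in (2), only $\delta$ remains. The score may have ties or point in the wrong direction. The marker may be arbitrarily weak, and no expert is required.

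### 4.3 Type II error for an arbitrary score

From now on, $n_0=n_1=n$, $\alpha\le1/2$ and $\delta\le1/4$. We assume $\epsilon_n:=\sqrt{\log(1/\delta)/n}\le1$. This subsection is conditional on the training data. Put $w(x)=\epsilon_n\sqrt x+\epsilon_n^2$, and for $\underline\lambda\in[0,\lambda]$ define the margin
$$\Gamma_{\underline\lambda}(t)=\alpha+\underline\lambda(q(t)-\alpha)-p(t)=(1-\lambda)(\alpha-r(t))-(\lambda-\underline\lambda)(q(t)-\alpha).\tag{4}$$

**Theorem 2.** *There is a universal $C_0$ such that, under Assumption 1, the following hold for each $t$ with $q(t)>0$.*

*(a) Suppose $\Gamma_{\underline\lambda}(t)\ge C_0w(p(t))$ and $q(t)-\alpha\ge C_0w(q(t))$. Outside an event of probability $\delta/2$, if $\hat\lambda\ge\underline\lambda$ then Algorithm 1 outputs $\phi_{\hat t}$ with $\hat t\le t$.*

*(b) Suppose $\Gamma_{\lambda^\#}(t)\le(1-\lambda^\#)w(p(t))/144$. Let $\check t$ be any threshold computed from the calibration data that is valid for all $(P_0,P_1)$ at the levels $(m_0^\#,m_1^\#)$. Then $\mathbb P(\check t\le t)\le\delta^{1/3}$.*

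Take $\underline\lambda=\lambda^\#$, bounded away from $1$. For thresholds detectably better than a coin toss, a margin of order $w(p(t))$ is then both necessary and sufficient. This holds for every score distribution, uniformly in $\alpha$ and $\delta$.

A marker raises $\underline\lambda$ almost to $\lambda$. Define
$$\omega(x)=\min\Big\{1-m_0,\ \ m_1+\frac{\epsilon_n}{x^2},\ \ \frac{\epsilon_n}{x^3}\Big\}.$$

**Proposition 2.** *Under Assumptions 1 and 2, suppose $g\ge g_0>0$, $0<|\theta|\le2$ and $|\mathbb Ee^{ikS(X^0)}|\ge\psi_0>0$ for $k=1,2$. Then $\lambda-\hat\lambda\le C\omega(|\theta|)$ on $\mathcal B$, where $C$ depends only on $g_0$ and $\psi_0$.*

Any marker with a nonzero shift meets the conditions on $S$ after multiplication by a small constant. No moment or density is needed.

**Corollary 1.** *Under the conditions of Proposition 2, there is $C'=C'(g_0,\psi_0)$ such that $\mathbb P(R_1(\hat\phi)\le R_1(\phi_t))\ge1-\delta$ whenever $R_0(\phi_t)\le\alpha-C'\epsilon_n/|\theta|^3$ and $q(t)\ge\alpha+C'\epsilon_n$.*

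With one fixed informative marker, therefore, the algorithm gives up only $O(\epsilon_n)$ of the type I error budget, whatever the scoring method.

### 4.4 Optimal type II error in the LDA model

Let $\mathcal G$ be the model $P_j=\mathcal N(\mu_j,\Sigma)$, with $\mu_0,\mu_1,\Sigma\succ0$ and $m_0>m_1$ all unknown. We observe $2n$ points from each corrupted class. Put $\Delta=|\Sigma^{-1/2}(\mu_1-\mu_0)|$. The NP oracle has power $\beta(\Delta)=\Phi(\Phi^{-1}(\alpha)+\Delta)$, so the excess type II error is $\mathcal E(\phi)=R_1(\phi)-1+\beta(\Delta)$.

Fix $B\ge1$ and $g_0>0$, and use $n$ points per class for training. Let $\bar X^0,\bar X^1$ be the training means and $\hat\Sigma$ the training covariance of corrupted class $0$. Let $v$ be $\hat\Sigma^{-1}(\bar X^1-\bar X^0)$ rescaled so that $v^\top\hat\Sigma v=1$, with $v=0$ if this is undefined. Run Algorithm 1 with $\hat T(x)=v^\top x$, $S=\hat T/B$ and $M^\#=0$. By Theorem 1, it is valid on all of $\mathcal G$. Define
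$$\Psi=\min\{\Delta,\epsilon_n\}+\Delta\,\omega(\Delta),\qquad \Psi_d=\min\Big\{\Delta,\frac d{n\Delta}\Big\}.$$

**Theorem 3.** *Consider members of $\mathcal G$ with $0<\Delta\le B$ and $g\ge g_0$. There are $c,C>0$, depending only on $\alpha,g_0,B$, with the following properties.*

*(a) With probability at least $1-2\delta$, Algorithm 1 has $R_0(\hat\phi)\le\alpha$ and $\mathcal E(\hat\phi)\le C(\Psi+\Psi_d)$.*

*(b) At every such member, every method $\check\phi$ valid on $\mathcal G$ has $\mathcal E(\check\phi)\ge c\Psi$ with probability at least $1-\delta^{1/3}$.*

*(c) For every such method and every such $(\Delta,m_0,m_1)$, some member with these values has $\mathcal E(\check\phi)\ge c(\Psi+\Psi_d)$ with probability at least $1/3$.*

The competitors may output any randomized classifier. In fixed dimension $\Psi_d\le\sqrt d\,\Psi$, so by (b), Algorithm 1 is optimal up to a constant at each individual parameter value. For fixed levels and $d\le n$, maximizing over $\Delta$ gives three rates. The algorithm attains each without knowing which case holds.

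| Corruption levels | Order of the optimal worst-case excess type II error |
|---|---|
| $m_0=1$ | $\epsilon_n+\sqrt{d/n}$ |
| $m_0<1,\ m_1=0$ | $\epsilon_n^{1/2}+\sqrt{d/n}$ |
| $m_0<1,\ m_1>0$ | $\epsilon_n^{1/3}+\sqrt{d/n}$ |

## 5 Discussion

One translated marker can replace expert knowledge of the corruption levels at no cost in type I error control. The translation need not be exact. If the two laws in Assumption 2 are within a known total variation distance $\zeta$, each $\varphi_{jk}$ moves by at most $2\zeta$. Theorem 1 then holds with $\rho+2\zeta$ in place of $\rho$.

Our optimality results concern rates. The constants in (3) are conservative, so large samples may be needed before the marker helps, and we report no numerical experiments. Sharp constants and feature-dependent corruption remain to be studied.

# Appendix

## A Extra Lemmas

**Lemma 3.** *There is a universal $C_1$ such that, for each $t$, with probability at least $1-\delta/2$,*
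$$\bar p(u)\le p(u)+C_1w(p(t))\quad\text{and}\quad\underline q(u)\ge q(u)-C_1w(q(t))\qquad\text{for all }u\ge t.$$

*Proof.* Let $G_n$ be the uniform empirical distribution function. For each $y\in[0,1]$, with probability at least $1-\delta/4$,
$$\sup_{x\le y}|G_n(x)-x|\le Cw(y).$$
For $y>1/2$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For $y\le1/2$, the process $(G_n(x)-x)/(1-x)$ is a martingale on $[0,y]$. Apply Doob's inequality to its exponential, and use Bernstein's bound on the moment generating function of $G_n(y)$.

The empirical tail $\hat p(u)$ can be represented as $G_n(p(u)-)$, and likewise $\hat q(u)$. So with probability at least $1-\delta/2$, we have $|\hat p(u)-p(u)|\le Cw(p(t))$ and $|\hat q(u)-q(u)|\le Cw(q(t))$ for all $u\ge t$.

By Chernoff's bound, the binary Kullback–Leibler divergences $\mathrm{kl}(\hat p,\bar p)$ and $\mathrm{kl}(\hat q,\underline q)$ are at most $\log(4/\delta)/n\le2\epsilon_n^2$. Since $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max(x,y))$, we get $\bar p\le\hat p+4w(\hat p)$ and $\underline q\ge\hat q-2w(\hat q)$. Conclude with $w(x+Cw(x))\le C'w(x)$. ∎

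Write $\chi^2(P\|P')=\int(dP-dP')^2/dP'$.

**Lemma 4.** *Consider $N$ independent observations, each having $\chi^2$ divergence at most $\log(1/\delta)/(3N)$ between its laws under $\mathbb P$ and $\mathbb P'$. Then $\mathbb P'(A)\le\delta$ implies $\mathbb P(A)\le\delta^{1/3}$.*

*Proof.* By Cauchy–Schwarz, $\mathbb P(A)^2\le\mathbb P'(A)\prod(1+\chi^2)\le\delta\cdot\delta^{-1/3}$. ∎

**Lemma 5** (cf. Wu and Yang, 2020). *Let $Z,Z'$ be standard normal and let $U,V$ be centered with values in $[-1/4,1/4]$, all independent. Let $U'=V+\sigma Z'$ with $0\le\sigma\le1/4$. Then*
$$\chi^2(Z+U\,\|\,Z+U')\le2\sum_{k\ge2}\frac{(\mathbb EU^k-\mathbb EU'^k)^2}{k!}.$$

*Proof.* Relative to $\mathcal N(0,1)$, $Z+U$ has density $f(x)=\mathbb Ee^{xU-U^2/2}$. Its Hermite expansion is $\sum_k\mathbb EU^k\,\mathrm{He}_k(x)/k!$. The same holds for the density $f'$ of $Z+U'$, which is square integrable because $\sigma<1$. Jensen's inequality gives $f'\ge e^{-\mathbb EU'^2/2}\ge1/2$. Apply Parseval's identity to $f-f'$. ∎

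## B Proofs

**Proof of Proposition 1.** Take distinct points $x_0,x_1$. Let $P_j'$ be $(1-\zeta)\tilde P_j$ plus mass $\zeta$ at $x_j$, with no label noise. Then $\{x_0\}$ and $\{x_1\}$ are anchor sets, and $\int\phi\,dP_0'\ge(1-\zeta)\int\phi\,d\tilde P_0$. With $N$ observations, the two data laws are within total variation distance $N\zeta$. Hence $\mathbb P((1-\zeta)\int\hat\phi\,d\tilde P_0>\alpha)\le\delta+N\zeta$. Let $\zeta\downarrow0$. ∎

**Proof of Lemma 1.** With $\psi_k=\mathbb Ee^{ikS(X^0)}$,
$$\varphi_{0k}=\psi_k\{1+(1-m_0)(e^{ik\theta}-1)\},\qquad\varphi_{1k}-\varphi_{0k}=g\psi_k(e^{ik\theta}-1).\tag{5}$$
Since $H>0$, both $\psi_k$ and $e^{ik\theta}-1$ are nonzero. The identity $1/(e^{ix}-1)=-\frac12-\frac i2\cot(x/2)$ gives
$$W_k=M-K-iK\cot(k\theta/2).$$
Now use $\cot(\theta/2)-2\cot\theta=\tan(\theta/2)$ and $M-2K+1=-m_1/g$. ∎

**Proof of Lemma 2.** The error $|\hat\varphi_{jk}-\varphi_{jk}|$ has mean at most $n_j^{-1/2}$, and one observation changes it by at most $2/n_j$. By the bounded differences inequality, it exceeds $\rho$ with probability at most $\delta/16$. There are four such errors.

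Work on $\mathcal B$. If $\hat H\le2\rho$, then $\hat M=M^\#\le M$. Otherwise $H\ge\hat H-2\rho>0$, and
$$|\hat W_k-W_k|=\frac{|(\hat\varphi_{0k}-\varphi_{0k})\varphi_{1k}-\varphi_{0k}(\hat\varphi_{1k}-\varphi_{1k})|}{|\hat\varphi_{1k}-\hat\varphi_{0k}|\,|\varphi_{1k}-\varphi_{0k}|}\le\eta.\tag{6}$$
Thus $\hat a-\eta\le a$ and, by Lemma 1, $\hat K\le K$. All three entries of (3) are therefore at most $M$. ∎

**Proof of Theorem 1.** Given the training data, let $\tau_r=\inf\{t:r(t)\le\alpha\}$, $\tau_q=\inf\{t:q(t)\le\alpha\}$ and $\tau=\min(\tau_r,\tau_q)$. The infima are finite and attained. Consider the four events
$$\hat\lambda\le\lambda,\qquad\bar p(\tau-)\ge p(\tau-),\qquad\underline q(\tau-)\le q(\tau-),\qquad\underline q(\tau_q)\le q(\tau_q).\tag{7}$$
Each fails with probability at most $\delta/4$. For the first, this is Lemma 2 or the definition of an under-estimate. The others are Clopper–Pearson statements about the sets $\{\hat T\ge\tau\}$ and $\{\hat T>\tau_q\}$, which do not depend on the calibration data.

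Suppose all four hold. Since $r(\tau-)\ge\alpha$ and $q(\tau-)\ge\alpha$, equation (1) gives
$$\bar p(\tau-)\ge(1-\lambda)\alpha+\lambda q(\tau-)=\alpha+\lambda(q(\tau-)-\alpha)_+\ge\alpha+\hat\lambda(\underline q(\tau-)-\alpha)_+.$$
As $\bar p$ and $\underline q$ are step functions, thresholds just below $\tau$ do not pass. Hence $\hat t\ge\tau$.

The output $\hat\phi\equiv\alpha$ satisfies both claims. If the output is $\phi_{\hat t}$, then $\underline q(\hat t)>\alpha\ge\underline q(\tau_q)$, so $\hat t<\tau_q$. Therefore $\hat t\ge\tau_r$, and $r(\hat t)\le\alpha<q(\hat t)$. Since $q$ is a convex combination of $r$ and $s$, we also have $s(\hat t)>\alpha$. ∎

**Proof of Theorem 2.** (a) Take $C_0=3C_1$ and work on the event of Lemma 3. By (1), $\tilde P_0-\underline\lambda\tilde P_1$ is a nonnegative measure. So $\Gamma_{\underline\lambda}$ is nondecreasing, and $\underline\lambda\,w(q(t))\le w(p(t))$. If $\hat\lambda\ge\underline\lambda$, then for all $u\ge t$,
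$$\alpha+\hat\lambda(\underline q(u)-\alpha)_+-\bar p(u)\ge\Gamma_{\underline\lambda}(u)-2C_1w(p(t))>0.$$
Thus $\hat t\le t$, and $\underline q(\hat t)\ge\underline q(t)>\alpha$.

(b) Let $\kappa=m_1^\#/m_0^\#\le m_1/m_0$. The measures
$$\frac{\tilde P_0-\lambda^\#\tilde P_1}{1-\lambda^\#}\qquad\text{and}\qquad\frac{\tilde P_1-\kappa\tilde P_0}{1-\kappa}$$
are probability measures. Mixing them at the levels $(m_0^\#,m_1^\#)$ reproduces $(\tilde P_0,\tilde P_1)$. We may therefore assume $m_j=m_j^\#$. Write $p=p(t)$ and $\zeta=w(p)/48\le1/2$. By (4), $\alpha-r(t)\le\zeta/3$.

Let $\nu$ be $\tilde P_0$ conditioned on $\{\hat T>t\}$, or $\tilde P_1$ so conditioned if $p=0$. Keep $P_1$ and replace $P_0$ by $P_0'=(1-\zeta)P_0+\zeta\nu$. Since $\alpha\le1/2$, we have $P_0'(\hat T>t)=r(t)+\zeta(1-r(t))>\alpha$. Validity gives $\mathbb P'(\check t\le t)\le\delta$.

The new corrupted law satisfies
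$$\tilde P_0'=\tilde P_0+m_0\zeta(\nu-P_0)\ge\tfrac12\tilde P_0+m_0\zeta\nu.$$
Using $\tilde P_0\ge p\nu$, $\tilde P_0\ge m_0P_0$ and $(d\nu-dP_0)^2\le d\nu^2+dP_0^2$, we obtain
$$\chi^2(\tilde P_0\|\tilde P_0')\le m_0^2\zeta^2\Big(\frac1{p/2+m_0\zeta}+\frac2{m_0}\Big)\le4\min\Big\{\frac{\zeta^2}p,\zeta\Big\}\le\frac{\epsilon_n^2}6.$$
The last step treats $p\ge\epsilon_n^2$ and $p<\epsilon_n^2$ separately. Since $\tilde P_1=\kappa\tilde P_0+(1-\kappa)P_1$, and likewise for the primed laws, joint convexity gives the same bound for class $1$. Apply Lemma 4 with $N=2n$. ∎

**Proof of Proposition 2.** We have $\rho\le C\epsilon_n$, and (5) gives $H\ge c|\theta|$. On $\mathcal B$,
$$\lambda-\hat\lambda\le M-\hat M\le(1-m_0)/g_0.$$
If $\rho>H/8$, then $\epsilon_n/\theta^2$ and $\epsilon_n/|\theta|^3$ are bounded below, so this inequality suffices.

If $\rho\le H/8$, then $\hat H\ge3H/4>2\rho$ and $\eta\le6\rho/H^2\le C\epsilon_n/\theta^2$. By (6) and Lemma 1, the middle entry of (3) is at least $M-m_1/g-4\eta$. For $|\theta|\le2$, both $|b_1|$ and $|b_1-2b_2|$ are at least $K|\theta|/4$. The two factors in $\hat K^2$ fall short of them by at most $6\eta$. Hence $\hat K\ge K-24\eta/|\theta|$, and the last entry of (3) is at least $M-C\epsilon_n/|\theta|^3$. ∎

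**Proof of Corollary 1.** Take $\underline\lambda=(\lambda-C\omega(|\theta|))_+$. By (4),
$$\Gamma_{\underline\lambda}(t)\ge g_0(\alpha-r(t))-C\epsilon_n/|\theta|^3.$$
Since $w\le2\epsilon_n$ on $[0,1]$, Theorem 2(a) applies when $C'$ is large. The failure probability is at most $\delta/4+\delta/2$. ∎

**Proof of Theorem 3(a).** An affine change of coordinates only adds constants to $\hat T$ and $S$, which leaves the output unchanged. So assume $\Sigma=I$, $\mu_0=0$ and $\mu_1=\Delta e_1$. Work on the events (7), with $\mathcal B$ in place of the first. There $R_0(\hat\phi)\le\alpha$ and
$$\mathcal E(\hat\phi)\le\beta(\Delta)-\alpha\le\Delta.\tag{8}$$
Let $\xi^2=\epsilon_n^2+d/n$, and let $c_1\le1/B$ be a small constant. If $\xi>c_1\Delta$, then $\Delta\le C(\Psi+\Psi_d)$, and (8) suffices. Assume $\xi\le c_1\Delta$.

*Training.* The corrupted laws are sub-Gaussian with constants depending only on $B$. We use the standard bound that, for $\xi\le1$, their sample means and covariances are within $C\xi$ of the population values, in Euclidean and operator norm, with probability at least $1-\delta/2$ (Vershynin, 2018, Chapter 4).

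The population mean difference is $g\Delta e_1$, and the class $0$ covariance is $I+m_0(1-m_0)\Delta^2e_1e_1^\top$. Thus $\hat\Sigma^{-1}(\bar X^1-\bar X^0)$ is within $C\xi$ of a positive multiple of $e_1$ of length at least $c\Delta$. Its angle with $e_1$ is at most $C\xi/\Delta$. For small $c_1$, the separation $\Delta'=\Delta v_1/|v|$ of the score satisfies
$$\Delta'\ge\Delta-C\xi^2/\Delta\ge\Delta/2.$$
Also, the eigenvalues of $\hat\Sigma$ lie in $[1/2,2+B^2]$, so $c\le|v|\le\sqrt2$. The marker therefore has $c\Delta\le\theta\le2$ and $|\psi_k|\ge e^{-4}$. Proposition 2 gives $\hat\lambda\ge\underline\lambda:=(\lambda-C\omega(\Delta))_+$.

*Calibration.* Here $\Psi=\epsilon_n+\Delta\omega(\Delta)$. Choose a small $c_2\le\alpha/(2B)$, then a large $C_2$, and put $h=C_2\Psi$. If $h>c_2\Delta$, then (8) again suffices. Otherwise choose $t$ with $r(t)=\alpha-h$. Then $s(t)=\Phi(\Phi^{-1}(\alpha-h)+\Delta')$ and, because $c_2$ is small,
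$$q(t)-\alpha=(1-m_1)(s(t)-r(t))-h\in[c\Delta,\Delta].$$
Because $C_2$ is large,
$$q(t)-\alpha\ge ch/c_2\ge2C_0\epsilon_n,\qquad\Gamma_{\underline\lambda}(t)\ge g_0h-C\Delta\omega(\Delta)\ge2C_0\epsilon_n.$$
By Theorem 2(a), outside a further event of probability $\delta/2$,
$$\mathcal E(\hat\phi)\le\beta(\Delta)-s(t)\le C(h+\xi^2/\Delta)\le C'(\Psi+\Psi_d).\qquad∎$$

**Proof of Theorem 3(b).** Composing the method with an affine map, assume again that $\Sigma=I$, $\mu_0=0$ and $\mu_1=\Delta e_1$. Suppose another member of $\mathcal G$ satisfies
$$\chi^2(\tilde P_j\|\tilde P_j')\le\epsilon_n^2/12,\qquad j=0,1.\tag{9}$$
Lemma 4 with $N=4n$ shows that $\int\check\phi\,dP_0'\le\alpha$ with probability at least $1-\delta^{1/3}$ under the original member. We construct one alternative for each term of $\Psi$ and use whichever gives the larger bound.

*First alternative.* Translate both classes by $he_1$, where $h=\min\{\Delta,\epsilon_n\}/4$. By joint convexity, the divergences are at most $e^{h^2}-1\le\epsilon_n^2/12$. The Neyman–Pearson lemma bounds the power by $\beta(\Delta-h)$, so $\mathcal E\ge ch$. This settles the case $\Delta\ge\Delta_0$ for any fixed $\Delta_0>0$, since then $\Psi\le C\min\{\Delta,\epsilon_n\}$.

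*Second alternative.* Let $\Delta\le\Delta_0\le1/4$. For a small $c_3\le1$, put
$$h_0=c_3\Delta\omega(\Delta),\qquad h_1=\min\{h_0,m_1\Delta\},\qquad\sigma^2=h_0(\Delta-h_1).$$
Take $\mu_0'=h_0e_1$, $\mu_1'=(\Delta-h_1)e_1$ and $\Sigma'=I+\sigma^2e_1e_1^\top$. Since
$$h_0\le(1-m_0)\Delta<(1-m_1)\Delta\le\Delta-h_1,$$
there are $m_0'>m_1'$ in $[0,1]$ that preserve both corrupted means. Only the law of the first coordinate changes.

Fix $j$, and put $y_0=(1-m_j)\Delta$ and $y_1=m_j\Delta$. After centering, the first coordinate is $Z+U$ originally and $Z+U'$ under the alternative, where $U'=V+\sigma Z'$. Here $U$ is centered on the two points $-y_0,y_1$, and $V$ is centered on the two points $-(y_0-h_0),y_1-h_1$. The second moments differ by
$$\mathbb EU'^2-\mathbb EU^2=(y_0-h_0)(y_1-h_1)+\sigma^2-y_0y_1=(h_0-h_1)y_0.$$
This lies in $[0,c_3\epsilon_n]$, because $h_0\le m_1\Delta+c_3\epsilon_n/\Delta$.

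For $k\ge3$, the moment $\mathbb EU^k=y_0y_1\sum_{l=0}^{k-2}y_1^l(-y_0)^{k-2-l}$ is a sum of $k-1$ monomials of degree $k$. Hence $|\mathbb EU^k-\mathbb EV^k|\le k^2h_0\Delta^{k-1}$. Taylor's formula and $\sigma^2\le h_0\Delta\le\Delta^2$ give
$$|\mathbb EU'^k-\mathbb EV^k|\le\tfrac12k^2\sigma^2\,\mathbb E\big[Z'^2(\Delta+\sigma|Z'|)^{k-2}\big]\le\tfrac12k^2h_0\Delta^{k-1}\,\mathbb E(1+|Z'|)^k.$$
Now $\{\mathbb E(1+|Z'|)^k\}^2\le8^kk!$, $8\Delta^2\le1/2$ and $h_0\Delta^2\le c_3\epsilon_n$. Lemma 5 therefore yields
$$\chi^2(\tilde P_j\|\tilde P_j')\le2c_3^2\epsilon_n^2+8h_0^2\sum_{k\ge3}k^48^k\Delta^{2k-2}\le Cc_3^2\epsilon_n^2.$$
So (9) holds for small $c_3$.

By Pinsker's inequality, $P_0'$ is within total variation distance $\sigma^2\le h_0\Delta$ of $\mathcal N(h_0e_1,I)$. If $\int\check\phi\,dP_0'\le\alpha$, the Neyman–Pearson lemma bounds the power by
$$\Phi\big(\Phi^{-1}(\alpha+h_0\Delta)+\Delta-h_0\big)\le\beta(\Delta-h_0/2),$$
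provided $\Delta_0$ is small in terms of $\alpha$. Hence $\mathcal E\ge c\Delta\omega(\Delta)$. ∎

**Proof of Theorem 3(c).** Since $1-\delta^{1/3}\ge1/3$, part (b) supplies the term $\Psi$. It also supplies $\Psi_d$ when $d$ is below a fixed $d_0$. It remains to prove the bound $c\Psi_d$ for $d\ge d_0$.

Let $\gamma^2=c_4\min\{1,d/(n\Delta^2)\}$, with $c_4\le1/2$ small. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{(d-1)/8}$ sign vectors $\varsigma\in\{\pm1\}^{d-1}$ at pairwise Hamming distance at least $(d-1)/8$. The unit vectors $u=(\sqrt{1-\gamma^2},\gamma\varsigma/\sqrt{d-1})$ then have pairwise distances in $[\gamma/\sqrt2,2\gamma]$.

Take $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N(\Delta u,I)$. By convexity, the data laws have pairwise Kullback–Leibler divergence at most $8n\Delta^2\gamma^2\le8c_4d$. For small $c_4$ and large $d_0$, Fano's inequality shows that every estimator of $u$ errs with probability at least $3/4$ at some $u$.

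Let $z=\Phi^{-1}(1-\alpha)$ and $\phi_u^*=\mathbf 1\{u^\top x>z\}$, and write $\|\cdot\|$ for the $L^1(P_0)$ norm. For two of the vectors, put $u_\pm=(u\pm u')/2$. These are orthogonal, and $|u_+|\ge1/2$. The two oracles disagree when $|u_+^\top X-z|<|u_-|<|u_-^\top X|$. By independence, $\|\phi_u^*-\phi_{u'}^*\|\ge c_5\gamma$ for some $c_5\in(0,1]$.

Let $L=dP_1/dP_0$, and let $L_z$ be its value on $\{u^\top x=z\}$. If $R_0(\phi)\le\alpha$, then
$$\mathcal E(\phi)\ge\int(\phi_u^*-\phi)(L-L_z)\,dP_0=\int|\phi_u^*-\phi|\,|L-L_z|\,dP_0.$$
For $y\in(0,1]$, the slab $|u^\top x-z|<y$ has $P_0$-probability at most $y$, and $|L-L_z|\ge c\Delta y$ outside it. Thus
$$\|\phi-\phi_u^*\|\le y+C\mathcal E(\phi)/(\Delta y).$$
Take $y=c_5\gamma/8$. If $R_0(\check\phi)\le\alpha$ and $\mathcal E(\check\phi)\le c\Delta\gamma^2$ with $c$ small, the oracle nearest to $\check\phi$ identifies $u$. So at some $u$,
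$$\mathbb P\big(\mathcal E(\check\phi)>c\Delta\gamma^2\big)\ge3/4-\delta\ge1/2.$$
Since $\Delta\gamma^2=c_4\Psi_d$, the proof is complete. ∎
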